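# When Does a Single Cayley Parametrization Suffice for Optimization over the Stiefel Manifold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Cayley transform turns optimization over the Stiefel manifold $\mathrm{St}(p,N)$ into an unconstrained problem. It sends a set of singular points to infinity, where Euclidean algorithms can stall, and the known remedy is to change its center point and restart. We prove that a regularizer can replace all center changes if and only if $p\le N-2$. In that range, for every center point and every cost, we give one smooth coercive Euclidean problem whose second-order stationary points are approximately second-order stationary on the manifold. The bounds are polynomial and independent of $N$. For $p\ge N-1$, no chart and no regularizer can do this. The naive parametrization has a different sharp threshold. If $N\ge 2p+1$, then for almost every center point it has no spurious local minimizers at infinity. If $p<N\le 2p$, then for every Morse cost, gradient descent converges to a nonstationary point with positive probability.

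## 1. Introduction

For $p\le N$, let $\mathrm{St}(p,N):=\{U\in\mathbb R^{N\times p}\mid U^{\mathsf T}U=I_p\}$. We study the following problem.

**Problem 1.1.** Given a smooth $f:\mathbb R^{N\times p}\to\mathbb R$, find a local minimizer of $f$ over $\mathrm{St}(p,N)$, or at least an approximate second-order stationary point.

The *Cayley parametrization strategy* [9, 18] works in the vector space
$$Q_{N,p}:=\left\{V=\begin{bmatrix}A&-B^{\mathsf T}\\ B&0\end{bmatrix}\ \middle|\ A=-A^{\mathsf T}\in\mathbb R^{p\times p},\ B\in\mathbb R^{(N-p)\times p}\right\}.$$
For $p<N$, each *center point* $S\in\mathrm O(N)$ gives a diffeomorphism $\Phi_S^{-1}$ from $Q_{N,p}$ onto an open dense subset of $\mathrm{St}(p,N)$. The naive strategy hands $f_S:=f\circ\Phi_S^{-1}$ to a Euclidean algorithm. However, $\Phi_S^{-1}$ flattens out at infinity, so $\nabla f_S$ can be tiny at points that are far from stationary on the manifold. This is the *singular-point issue*.

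Kume and Yamada [10] respond by changing the center point, and restarting the algorithm, whenever $V$ becomes large. They prove that the gradients then vanish along a subsequence. Dynamic trivializations [5, 14] and the recent quasi-Newton method of Tian, Hu, Yao and Li [16] also change charts. The algorithm therefore faces a sequence of functions, and its guarantees must be proved again. The original aim of the strategy was to give it only one function, which raises a basic question:

> *When can Problem 1.1 be solved in a single Cayley parametrization?*

We find two sharp thresholds.

| Range | Regularized problem, any center point | Naive problem, Morse cost, random center point |
|---|---|---|
| $N\ge 2p+1$ | suffices (Theorem 3.3) | almost surely no spurious minimizers at infinity (Theorem 4.4) |
| $p+2\le N\le 2p$ | suffices (Theorem 3.3) | fails with positive probability (Theorem 4.5) |
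| $N=p+1$ | impossible (Theorem 3.6) | fails with positive probability (Theorem 4.5) |

The regularizer is explicit and does not depend on $f$. It vanishes wherever the alarm used in the experiments of [10] is silent. The failure in Theorem 4.5 is convergence to a wrong point, so the singular-point issue is more than the slowdown reported in [9, 10].

The correspondence between stationary points of $f_S$ and of $f$ inside the chart is known [9, 16], as is a general theory of such correspondences at finite points [13]. Our results concern what happens at infinity. Exact penalty methods [17] also give one Euclidean function, but they use all $Np$ variables and leave the manifold.

**Notation.** Put $q:=N-p$, and let $J$ be the first $p$ columns of the $N\times N$ identity. We write $S_{\rm le}:=SJ$, and $U_{\rm lo}$ for the last $q$ rows of $U$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$, and $\operatorname{skew}X:=(X-X^{\mathsf T})/2$. "Almost every $S$" refers to Haar measure. The positive constants $c,C$ may change from line to line. They are absolute in Section 3 and Appendix A. In Section 4 they may depend on $f$, $S$ and $N$.

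## 2. Preliminaries

### 2.1. Generalized Cayley transform

For $V\in Q_{N,p}$, put $R:=(I+V)^{-1}$ and $M:=I_p+A+B^{\mathsf T}B$.

**Fact 2.1** ([9]). For $p<N$, the map
$$\Phi_S^{-1}(V):=S(2RJ-J)=S\begin{bmatrix}2M^{-1}-I_p\\-2BM^{-1}\end{bmatrix}$$
is a diffeomorphism from $Q_{N,p}$ onto $\mathrm{St}(p,N)\setminus E(S)$, where $E(S):=\{U\mid\det(I_p+S_{\rm le}^{\mathsf T}U)=0\}$.

When the center point is fixed, we replace $f$ by $f(S\,\cdot)$ and assume $S=I$. Then $U=\Phi_I^{-1}(V)$ satisfies
$$M=2(I_p+J^{\mathsf T}U)^{-1},\qquad A=\operatorname{skew}M,\qquad B=-\tfrac12U_{\rm lo}M.\tag{2.1}$$
We measure closeness to $E(I)$ by
$$Y:=U+J=2RJ,\qquad W:=Y^{\mathsf T}Y=2I_p+J^{\mathsf T}U+U^{\mathsf T}J=2(M^{-1}+M^{-\mathsf T}),$$
and by $\sigma:=\sigma_{\min}(Y)\in(0,2]$. The symmetric part of $M^{-1}$ is $W/4$, and that of $M$ is at least $I_p$. Hence
$$\sigma\ge 2(1+\|V\|_2^2)^{-1/2},\qquad 1\le\|M\|_2\le4/\sigma^2.\tag{2.2}$$

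The derivatives of the parametrization are
$$\mathrm D^j\Phi_I^{-1}(V)[\Delta,\dots,\Delta]=2\,j!\,(-R\Delta)^jRJ.\tag{2.3}$$
Since $\|R\|_2\le1$ and $\|RV\|_2\le1$, this formula and its polarization show that, for every $C^2$ cost,
$$\nabla f_S(V),\quad\nabla^2f_S(V),\quad\langle\nabla f_S(V),V\rangle,\quad\nabla^2f_S(V)V\quad\text{are bounded on }Q_{N,p}.\tag{2.4}$$

### 2.2. Second-order stationary points

We give $\mathrm{St}(p,N)$ the Frobenius metric. Its normal vectors at $U$ are the matrices $U\Lambda$ with $\Lambda$ symmetric, and its geodesics satisfy $\ddot U=-U\dot U^{\mathsf T}\dot U$ [6]. Thus $\operatorname{grad}F$ is the tangential part of $\nabla F$, and
$$\operatorname{Hess}F(U)[\xi,\xi]=\nabla^2F(U)[\xi,\xi]-\langle\nabla F(U),U\xi^{\mathsf T}\xi\rangle.\tag{2.5}$$

On the manifold or in a Euclidean space, a point is *$(a,b)$-stationary* if the gradient has norm at most $a$ and the Hessian has no eigenvalue below $-b$. It is *second-order stationary* if it is $(0,0)$-stationary. A cost is *Morse* if all its stationary points on $\mathrm{St}(p,N)$ are nondegenerate.

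**Fact 2.2** (Euclidean algorithms). Let $h$ be $C^2$ and bounded below.

(a) [15] If $\nabla^2h$ is $\ell$-Lipschitz, cubic-regularized Newton's method decreases $h$ monotonically. From $x_0$, it reaches a $(\delta,\delta)$-stationary point in $O\big(1+(h(x_0)-\inf h)(\ell^{1/2}\delta^{-3/2}+\ell^2\delta^{-3})\big)$ iterations.

(b) [1, 12] Suppose $\nabla h$ is $L$-Lipschitz, and run gradient descent with a constant stepsize below $1/L$. For almost every initial point, the limit is second-order stationary if it exists. The limit always exists if $h$ is analytic and coercive.

**Fact 2.3** (Daleckii–Krein formula [3]). Let $W$ be symmetric with eigenvalues $w_i$ and orthonormal eigenvectors $v_i$. For smooth $\psi$ and symmetric $D$,
$$\frac{d^2}{d\tau^2}\Big|_{\tau=0}\operatorname{tr}\psi(W+\tau D)=\sum_{i,j}\frac{\psi'(w_i)-\psi'(w_j)}{w_i-w_j}\,(v_i^{\mathsf T}Dv_j)^2,$$
where the quotient means $\psi''(w_i)$ if $w_i=w_j$.

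## 3. Optimization over the Stiefel manifold with one center point

### 3.1. A regularizer with negative curvature

A barrier around the singular set could create local minimizers against its own wall. We prevent this by giving the barrier a direction of strong negative curvature wherever it is large.

**Definition 3.1.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. For $\varepsilon\in(0,1]$, put $t:=\varepsilon^5/p$ and
$$\psi_\varepsilon(w):=\varepsilon(1-\sqrt w)+p\log(1+t/w),\qquad\rho_\varepsilon(V):=\operatorname{tr}\,(\chi\psi_\varepsilon)(W),$$
where $W=2(M^{-1}+M^{-\mathsf T})$.

Beyond the computation of $\Phi_S^{-1}$, evaluating $\rho_\varepsilon$ requires one $p\times p$ eigendecomposition.

Consider first any smooth $\psi$ on $(0,\infty)$. Put $k:=-\psi'$ and $r_\psi(U):=\operatorname{tr}\psi(W)$. Take a singular value decomposition $Yv_i=\sigma_iy_i$ with $\sigma=\sigma_1\le\dots\le\sigma_p$, and write $k_i:=k(\sigma_i^2)$ and $K:=k(W)$.

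Extend $W$ off the manifold by its affine expression in $U$. Then $\nabla r_\psi=-2JK=-2YK+2UK$, and $UK$ is a normal vector. For tangent $\xi$, the derivative of $W$ is $Y^{\mathsf T}\xi+\xi^{\mathsf T}Y$. Fact 2.3 and (2.5) therefore give
$$\|\operatorname{grad}r_\psi\|\le2\|YK\|,\tag{3.1}$$
$$\operatorname{Hess}r_\psi[\xi,\xi]=\sum_{i,j}c_{ij}\big(\sigma_iy_i^{\mathsf T}\xi v_j+\sigma_jy_j^{\mathsf T}\xi v_i\big)^2-2\sum_jk_j\|\xi v_j\|^2+2\langle YK,U\xi^{\mathsf T}\xi\rangle,\tag{3.2}$$
where $c_{ij}:=(k_i-k_j)/(\sigma_j^2-\sigma_i^2)$.

**Lemma 3.2.** Suppose that $k>0$, that $\sqrt w\,k(w)$ is nonincreasing, and that $w^2k(w)$ is nondecreasing.

(a) We have $\|\operatorname{grad}r_\psi\|\le4\sqrt p\,k_1$ and $\operatorname{Hess}r_\psi\preceq12k_1$.

(b) If $p\le N-2$, then $\lambda_{\min}(\operatorname{Hess}r_\psi)\le-(8^{-4}-2\sigma)k_1$.

*Proof.* The assumptions give
$$k_1(\sigma/\sigma_j)^4\le k_j\le k_1\sigma/\sigma_j,\qquad\|YK\|_2=\sigma k_1.\tag{3.3}$$
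If $\sigma_i\le\sigma_j$, they also give $k_j\ge k_i(\sigma_i/\sigma_j)^4$, so that $0\le c_{ij}\le2k_i/\sigma_j^2$. Together with (3.3), this yields $c_{ij}\sigma_i^2\le2k_1\sigma/\sigma_j$ for all $i,j$, in either order. Let $\Pi$ be the orthogonal projector onto the range of $Y$. Then (3.2) gives
$$\operatorname{Hess}r_\psi[\xi,\xi]\le8k_1\sum_j\frac{\sigma}{\sigma_j}\|\Pi\xi v_j\|^2-2\sum_jk_j\|\xi v_j\|^2+2\sigma k_1\|\xi\|^2.\tag{3.4}$$
Since $\sigma\le2$, part (a) follows from (3.1) and (3.4).

For (b), put $m:=Uv_1$. The kernel of $Y^{\mathsf T}$ has dimension $q\ge2$, so it contains orthonormal vectors $n,n'$ with $n\perp m$. Put
$$u_j:=n^{\mathsf T}Uv_j,\qquad\kappa:=\sum_ju_j^2\,\sigma/\sigma_j.$$
Then $u_1=0$ and $\sum_ju_j^2\le1$. In each of the following cases, $\xi$ is tangent and $0<\|\xi\|^2\le2$.

*Case 1: $\kappa\le1/8$.* Take $\xi:=(nm^{\mathsf T}-mn^{\mathsf T})U$. Then $\xi v_1=n$ and $\Pi\xi v_j=-u_j\Pi m$. The first two terms of (3.4) sum to at most $8k_1\kappa-2k_1\le-k_1$.

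*Case 2: $\kappa>1/8$.* Take $\xi:=(n'n^{\mathsf T}-nn'^{\mathsf T})U$. Then $\Pi\xi=0$ and $\|\xi v_j\|\ge|u_j|$. By (3.3) and Jensen's inequality, $\sum_jk_ju_j^2\ge k_1\kappa^4$. The first two terms of (3.4) sum to at most $-2\cdot8^{-4}k_1$.

In both cases, $\operatorname{Hess}r_\psi[\xi,\xi]\le-(8^{-4}-2\sigma)k_1\|\xi\|^2$. ∎

### 3.2. One Euclidean problem suffices for $p\le N-2$

Call a $C^3$ cost *normalized* if, on $\{\|U\|_2\le1\}$, we have $\|\nabla f\|_2\le1$ and the second and third derivatives have operator norm at most $1$. Every $C^3$ cost has a positive multiple that is normalized.

**Theorem 3.3.** Let $p\le N-2$, let $S\in\mathrm O(N)$ be arbitrary, and let $f$ be normalized. For $\varepsilon\in(0,1]$, put $h:=f_S+\rho_\varepsilon$.

(a) The function $\rho_\varepsilon$ is smooth, nonnegative and coercive, and it vanishes when $\|V\|_2\le\sqrt3$. The derivatives of $h$ of orders $1,2,3$ are bounded by $Cp^2$ on all of $Q_{N,p}$.

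(b) If $V$ is second-order stationary for $h$, then $\Phi_S^{-1}(V)$ is $(C\sqrt p\,\varepsilon,\,C\varepsilon)$-stationary for $f$ on $\mathrm{St}(p,N)$.

(c) The same conclusion holds if $h(V)\le h(0)+p$ and $V$ is $(\delta,\delta)$-stationary for $h$, where $\delta:=c\,\varepsilon^{21}/p^4$.

*Proof.* Assume $S=I$.

For (a), note that $\psi_\varepsilon>0$ on $(0,1]$. By (2.2), $\|V\|_2\le\sqrt3$ implies $\sigma\ge1$, and hence $\rho_\varepsilon=0$. If $\|V\|\to\infty$, then $\|M\|_2\to\infty$, so $\sigma\to0$ and $\rho_\varepsilon\to\infty$. The derivative bounds are proved in Appendix A.

We prove (b) and (c) together. Put $U:=\Phi_I^{-1}(V)$ and $r:=\rho_\varepsilon\circ\Phi_I$.

*Step 1: $U$ is $(\varepsilon,\varepsilon)$-stationary for $f+r$.* In case (b), this holds because diffeomorphisms preserve second-order stationarity.

In case (c), the values of $f$ on the manifold differ by at most $2p$, and $\rho_\varepsilon(0)=0$. Thus $r(U)\le3p$. Either $\sigma^2\ge1/4$ or $\log(1+t/\sigma^2)\le3$, so $\sigma^2\ge e^{-3}t$. By (2.2), $\|M\|_2\le C/t$.

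Follow a unit-speed geodesic through $U$, so that $\|\ddot U\|\le1$. From (2.1), $\dot M=-\frac12MJ^{\mathsf T}\dot UM$. It follows that $\|\dot V\|\le C\|M\|_2^2$ and $\|\ddot V\|\le C\|M\|_2^3$. The first derivative of $f+r$ along the geodesic is therefore at most $C\delta t^{-2}$ in absolute value, and the second is at least $-C\delta t^{-4}$. Since $\delta=c\varepsilon t^4$, the claim holds for small enough $c$.

*Step 2: $\sigma\ge c\varepsilon$.* Write $r=r_0-r_1$, where $r_0:=r_{\psi_\varepsilon}$ and $r_1:=r_{(1-\chi)\psi_\varepsilon}$. The first two derivatives of $(1-\chi)\psi_\varepsilon$ are bounded by $C\varepsilon$ on $(0,4]$. Hence (3.1) and (3.2) give
$$\|\operatorname{grad}r_1\|\le C\sqrt p\,\varepsilon,\qquad-C\varepsilon\preceq\operatorname{Hess}r_1\preceq C\varepsilon.\tag{3.5}$$
By (2.5), $\operatorname{Hess}f\preceq2$. Step 1 now implies $\operatorname{Hess}r_0\succeq-C$.

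Both summands of
$$-\psi_\varepsilon'(w)=\frac{\varepsilon}{2\sqrt w}+\frac{\varepsilon^5}{w(w+t)}$$
satisfy the assumptions of Lemma 3.2, and so does their sum. By Lemma 3.2(b), either $\sigma\ge8^{-4}/4$ or $\varepsilon/(2\sigma)\le k_1\le C$. In both cases $\sigma\ge c\varepsilon$.

*Step 3: removal of the regularizer.* On the manifold, the square-root part of $r_0$ equals $\varepsilon p-\varepsilon\|U+J\|_*$. This function is concave on $\mathbb R^{N\times p}$ and smooth near $U$, and its gradient has spectral norm $\varepsilon$. Its Riemannian gradient thus has norm at most $\sqrt p\,\varepsilon$. By (2.5), its Riemannian Hessian is at most $\varepsilon$.

For the logarithmic part, apply Lemma 3.2(a) with $k_1\le\varepsilon^5/\sigma^4\le C\varepsilon$. Adding (3.5), we obtain $\|\operatorname{grad}r\|\le C\sqrt p\,\varepsilon$ and $\operatorname{Hess}r\preceq C\varepsilon$. With Step 1, this proves the theorem. ∎

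The function $h$ is fixed, has bounded level sets, and has globally Lipschitz gradient and Hessian. Euclidean convergence theorems with these hypotheses apply to it unchanged, and their second-order guarantees transfer to the manifold.

**Corollary 3.4.** In the setting of Theorem 3.3, the following hold.

(a) Cubic-regularized Newton's method on $h$, started at $0$, finds a $(C\sqrt p\,\varepsilon,C\varepsilon)$-stationary point of $f$. The number of iterations is bounded by a polynomial in $p$ and $1/\varepsilon$ that does not depend on $N$ or $S$.

(b) Suppose every second-order stationary point $U$ of $f$ satisfies $\sigma_{\min}(U+S_{\rm le})>1$. Then the reformulation is exact for all small $\varepsilon$: the map $\Phi_S^{-1}$ is a bijection between the second-order stationary points of $h$ and those of $f$, and $h=f_S$ near each of them.

*Proof.* For (a), combine Fact 2.2(a) with Theorem 3.3(a) and (c), using $h(0)-\inf h\le2p$.

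For (b), the compact set $\{\sigma_{\min}(U+S_{\rm le})\le1\}$ contains no second-order stationary point of $f$. For small $\varepsilon$, it therefore contains no $(C\sqrt p\,\varepsilon,C\varepsilon)$-stationary point. The regularizer vanishes outside this set, so Theorem 3.3(b) gives the claim. ∎

**Example 3.5** (Eigenbasis extraction). Let $f(U)$ be a normalized multiple of $-\operatorname{tr}(U^{\mathsf T}XU)$, where $X$ is symmetric and its $p$th and $(p+1)$st largest eigenvalues differ. The second-order stationary points are the orthonormal bases $U^\star O$, with $O\in\mathrm O(p)$, of the leading eigenspace. Corollary 3.4(b) applies whenever $\|S_{\rm le}^{\mathsf T}U^\star\|_2<1/2$.

For a Haar-random $S$, this condition fails with probability at most $81^pe^{-N/32}$. Indeed, the norm is at most twice the maximum of $\langle S_{\rm le}x,U^\star y\rangle$ over $x,y$ in a $1/4$-net of at most $9^p$ unit vectors. Each of these inner products is at least $1/4$ with probability at most $e^{-N/32}$ [2].

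### 3.3. No parametrization suffices for $p\ge N-1$

**Theorem 3.6.** Let $N\ge2$ and $p\in\{N-1,N\}$. Let $\Psi$ be any diffeomorphism from a Euclidean space onto an open subset of $\mathrm{St}(p,N)$. Then there exist $a>0$ and finitely many smooth normalized costs $f_i$ with the following property. For every continuous coercive $\rho$, some $f_i\circ\Psi+\rho$ has a local minimizer $V$ with $\|\operatorname{grad}f_i(\Psi(V))\|\ge a$.

*Proof.* The component $\mathcal M$ containing the image of $\Psi$ is diffeomorphic to $\mathrm{SO}(N)$. It therefore has a connected Riemannian double cover $\varpi:\widetilde{\mathcal M}\to\mathcal M$. The image of $\Psi$ is simply connected, so its preimage consists of two disjoint open copies $\mathcal O_+$ and $\mathcal O_-$. Let $\widetilde\Psi$ be the lift of $\Psi$ onto $\mathcal O_+$.

Take a Morse function on $\widetilde{\mathcal M}$, and move its finitely many critical points into $\mathcal O_-$ by a diffeomorphism. The gradient of the resulting function $\tilde f$ is bounded away from zero on the compact set $\widetilde{\mathcal M}\setminus\mathcal O_-$, which contains $\mathcal O_+$.

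Cover $\widetilde{\mathcal M}$ by finitely many open balls $D_i$ such that $\varpi$ is injective near each $\overline{D_i}$. Choose smooth costs $f_i$ with $f_i\circ\varpi=\tilde f$ on $D_i$. After a common rescaling of these functions, all $f_i$ are normalized.

Given $\rho$, let $V$ be a global minimizer of the coercive function $\tilde f\circ\widetilde\Psi+\rho$. Choose $i$ with $\widetilde\Psi(V)\in D_i$. Then $V$ is a local minimizer of $f_i\circ\Psi+\rho$, and the gradient bound holds because $\widetilde\Psi(V)\in\mathcal O_+$. ∎

## 4. The threshold for the naive Cayley parametrization

In this section, $p<N$ and $f$ is $C^\infty$. We examine $f_S$ at infinity through its minimizers over large balls.

**Definition 4.1.** A point $V$ is *ball-stationary* if there is $\lambda\ge0$ such that $\nabla f_S(V)+\lambda V=0$ and $\nabla^2f_S(V)+\lambda\,\mathrm{Id}$ is positive semidefinite on $V^\perp$.

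Every local minimizer of $f_S$ over a ball $\{\|V\|\le\varrho\}$ is ball-stationary. So is every second-order stationary point of the weight-decay objective $f_S+\frac\lambda2\|\cdot\|^2$.

### 4.1. The case $N\ge2p+1$

The next lemma uses a spare direction, as in the rank-deficiency argument for low-rank semidefinite optimization [8].

**Lemma 4.2.** Let $N\ge2p+1$. Suppose a sequence of ball-stationary points satisfies $\|V\|\to\infty$ and $\Phi_S^{-1}(V)\to\bar U$. Then there is a skew-symmetric $\Omega$ such that
$$\operatorname{grad}f(\bar U)=\bar U\Omega,\qquad(\bar U+S_{\rm le})\Omega=0.\tag{4.1}$$

*Proof.* Assume $S=I$. By (2.4), $\lambda\|V\|^2=-\langle\nabla f_S(V),V\rangle$ is bounded. In particular, $\lambda\to0$.

By (2.1), $\frac12\|V\|^2=\frac12\|\operatorname{skew}M\|^2+\operatorname{tr}M-p$ is a function of $J^{\mathsf T}U$ alone. Its gradient with respect to $U$ is $-\frac12JT$, where
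$$T:=M^{\mathsf T}(I_p+A)M^{\mathsf T}.$$
The first-order condition therefore reads
$$\nabla f(U)-\tfrac\lambda2JT=U\Lambda,\qquad\Lambda=\Lambda^{\mathsf T}.\tag{4.2}$$

Since $N>2p$, some unit vector $n$ satisfies $U^{\mathsf T}n=J^{\mathsf T}n=0$. For each $v\in\mathbb R^p$, the direction $\xi:=nv^{\mathsf T}$ is tangent and does not change $J^{\mathsf T}U$. Its image in $Q_{N,p}$ is thus orthogonal to $V$. The second-order condition and (2.5) give $v^{\mathsf T}\Lambda v\le\nabla^2f(U)[\xi,\xi]$. Hence $\Lambda\preceq C$.

Put $P:=I_p+B^{\mathsf T}B$, so that $M^{\mathsf T}=P-A$. Expanding $T$, and using $U^{\mathsf T}J=2M^{-\mathsf T}-I_p$ in (4.2), we get
$$\operatorname{tr}T=\|M\|^2+2\|BA\|^2,\qquad\operatorname{tr}\Lambda=\langle U,\nabla f(U)\rangle-\lambda(\operatorname{tr}P+\|A\|^2)+\tfrac\lambda2\operatorname{tr}T.$$
Thus $\operatorname{tr}\Lambda\ge-C$, so $\Lambda$ is bounded. By (4.2), $\lambda T$ is bounded, and hence so is $\lambda\|M\|^2$.

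Pass to a subsequence along which $\Lambda$, $\frac\lambda2T$, $\sqrt\lambda A$ and $\sqrt\lambda P$ converge to $\bar\Lambda$, $\bar T$, $\bar A$ and $\bar P\succeq0$. From $\lambda^{3/2}T\to0$, we obtain
$$(\bar P-\bar A)\bar A(\bar P-\bar A)=0.$$
The trace of the left side is $2\operatorname{tr}(\bar A^{\mathsf T}\bar P\bar A)$, so $\bar P\bar A=\bar A\bar P=0$. The equation becomes $\bar A^3=0$, and skew-symmetry gives $\bar A=0$. Consequently,
$$(I_p+J^{\mathsf T}U)^{\mathsf T}\,\tfrac\lambda2T=\lambda(I_p+A)M^{\mathsf T}\to0,\qquad(I_p+J^{\mathsf T}U)\,\tfrac\lambda2T^{\mathsf T}=\lambda(I_p-A)M\to0.$$

For every $x$, we have $\|(\bar U+J)x\|^2=2x^{\mathsf T}(I_p+J^{\mathsf T}\bar U)x$. Hence $\bar U+J$ annihilates both $\bar T$ and $\bar T^{\mathsf T}$. The limit of (4.2) is then $\nabla f(\bar U)=\bar U(\bar\Lambda-\bar T)$. So (4.1) holds with $\Omega:=-\operatorname{skew}\bar T$. ∎

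**Lemma 4.3.** For almost every $S$, equations (4.1) have no solution with $\bar U\in\mathrm{St}(p,N)$ and nonzero skew-symmetric $\Omega$.

*Proof.* Fix a positive rank. Let $\mathcal I$ be the set of triples $(\Omega,U,Z)$ such that $\Omega$ is skew-symmetric of that rank, $U,Z\in\mathrm{St}(p,N)$, and $(U+Z)\Omega=0$. This is a smooth fiber bundle over the pairs $(\Omega,U)$, since $Z$ is any isometry extending the restriction of $-U$ to the range of $\Omega$.

Locally, write $\Omega=X\omega X^{\mathsf T}$, where the columns of $X$ form a smoothly varying orthonormal basis of that range. Then
$$\langle U\Omega,dU\rangle=\langle UX\omega,d(UX)\rangle-\langle X\omega,dX\rangle.$$
The same identity holds for $Z$, and $ZX=-UX$. We thus have an equality of 1-forms on $\mathcal I$:
$$\theta:=\langle U\Omega,dU\rangle=\langle Z\Omega,dZ\rangle.$$
The form $\mu:=d(f(U))-\theta$ vanishes at every triple with $\operatorname{grad}f(U)=U\Omega$. It suffices to show that the projection $\pi(\Omega,U,Z):=Z$ maps the zeros of $\mu$ to a null set.

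At a zero, the derivative $\mathrm D\mu$ is intrinsically defined, and $d\mu(a,b)=\mathrm D\mu[a](b)-\mathrm D\mu[b](a)$. Hence $d\theta=-d\mu$ vanishes on pairs of vectors in $\ker\mathrm D\mu$.

Choose a unit vector $n$ with $Z^{\mathsf T}n=0$, and choose $x,y$ with $x^{\mathsf T}\Omega y\ne0$. If tangent vectors $a,b$ project to $nx^{\mathsf T}$ and $ny^{\mathsf T}$, then $d\theta(a,b)=2x^{\mathsf T}\Omega y\ne0$. So $\mathrm D\pi$ is not surjective on $\ker\mathrm D\mu$.

Near a zero where $\mathrm D\mu$ has rank $j$, take $j$ components of $\mu$ with independent differentials. Their common zero set is a submanifold containing all nearby zeros of $\mu$. At each such zero of rank $j$, its tangent space equals $\ker\mathrm D\mu$. These zeros are therefore critical points of $\pi$ restricted to the submanifold. Countably many such submanifolds suffice, and Sard's theorem completes the proof. ∎

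**Theorem 4.4.** Let $N\ge2p+1$. For almost every $S$, every sequence of ball-stationary points with $\|V\|\to\infty$ satisfies $\operatorname{grad}f(\Phi_S^{-1}(V))\to0$.

If $f$ is Morse, then for almost every $S$ the ball-stationary points form a bounded set, and the following hold.

(a) For all large $\varrho$, the local minimizers of $f_S$ over $\{\|V\|\le\varrho\}$ correspond exactly to the local minimizers of $f$.

(b) For all small $\lambda>0$, the second-order stationary points of $f_S+\frac\lambda2\|\cdot\|^2$ are in bijection with the local minimizers of $f$. Each is mapped by $\Phi_S^{-1}$ to within $O(\lambda)$ of its partner.

*Proof.* The first assertion follows from Lemmas 4.2 and 4.3 and compactness.

A Morse cost has finitely many stationary points. For almost every $S$, none lies in $E(S)$, because $\det(I_p+S_{\rm le}^{\mathsf T}U)$ is a nonzero analytic function of $S_{\rm le}$. If $\|V\|\to\infty$, all limit points of $\Phi_S^{-1}(V)$ lie in $E(S)$. The first assertion therefore gives boundedness.

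For large $\varrho$, no local minimizer lies on the sphere $\|V\|=\varrho$, which proves (a). In (b), boundedness shows that, as $\lambda\to0$, the second-order stationary points approach those of $f_S$. The latter are nondegenerate minimizers, and the implicit function theorem gives exactly one branch through each. ∎

### 4.2. The case $N\le2p$

**Theorem 4.5.** Let $p<N\le2p$, and suppose that $f$ has a nondegenerate local minimizer on $\mathrm{St}(p,N)$. For every $S$ in some nonempty open subset of $\mathrm O(N)$, there is a point $\bar U\in E(S)$ with $\operatorname{grad}f(\bar U)\ne0$ and the following properties.

(a) The function $f_S$ has local minimizers over $\{\|V\|\le\varrho\}$ whose images converge to $\bar U$ as $\varrho\to\infty$. Likewise, $f_S+\frac\lambda2\|\cdot\|^2$ has local minimizers whose images converge to $\bar U$ as $\lambda\downarrow0$.

(b) Let $L$ be a Lipschitz constant of $\nabla f_S$, and let $0<\eta\le1/L$. For every $V_0$ in some nonempty open set, the iterates $V_{n+1}=V_n-\eta\nabla f_S(V_n)$ satisfy
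$$\nabla f_S(V_n)\to0,\qquad\Phi_S^{-1}(V_n)\to\bar U,\qquad\|V_n\|\asymp n^{1/3},\qquad f_S(V_n)-f(\bar U)\asymp n^{-1/3}.$$

*Proof. Step 1: coordinates across the singular set.* We triangularize $M$, as in the Livšic–Brodskii product of colligations [4]. Let $z=(\vartheta,A',B')$, where $\vartheta\in\mathbb R^{p-1}$, $A'$ is skew-symmetric of order $p-1$, and $B'\in\mathbb R^{q\times(p-1)}$. For $b\in\mathbb R^q$, define $V(z,b)$ by
$$O:=\exp\begin{bmatrix}0&-\vartheta^{\mathsf T}\\ \vartheta&0\end{bmatrix},\qquad A:=O\begin{bmatrix}0&-b^{\mathsf T}B'\\ B'^{\mathsf T}b&A'\end{bmatrix}O^{\mathsf T},\qquad B:=[\,b\ \ B'\,]O^{\mathsf T}.$$
This is affine in $b$, and
$$\|V(z,b)\|^2=\|V(z,0)\|^2+2\|b\|^2+2\|B'^{\mathsf T}b\|^2.\tag{4.3}$$

The matrix $O^{\mathsf T}MO$ is block lower triangular. Put $\nu:=b/\|b\|^2$, $\tilde\nu:=\nu/(1+\|\nu\|^2)$ and $R':=(I+A'+B'^{\mathsf T}B')^{-1}$. Inverting gives
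$$O^{\mathsf T}M^{-1}O=\begin{bmatrix}\nu^{\mathsf T}\tilde\nu&0\\-2R'B'^{\mathsf T}\tilde\nu&R'\end{bmatrix},\qquad BM^{-1}O=\big[\,(I-2B'R'B'^{\mathsf T})\tilde\nu\ \ \ B'R'\,\big].$$
Thus $\mathcal U(z,\nu):=\Phi_I^{-1}(V(z,b))$ extends smoothly to $\nu=0$, where it takes values in $E(I)$.

At $\vartheta=0$ and $\nu=0$, the differential of $\mathcal U$ is injective. Indeed, consider a variation in its kernel. The upper right block of $dM^{-1}$ is $-d\vartheta^{\mathsf T}R'$, so $d\vartheta=0$. The last $p-1$ columns of the two displayed matrices then force $dA'=dB'=0$, and their first columns force $d\nu=0$. The dimensions agree, so $(z,\nu)$ are local coordinates on $\mathrm{St}(p,N)$.

*Step 2: choice of center points.* Put $F(z,\nu):=f(S\,\mathcal U(z,\nu))$. We seek $S$ for which the following hold within this coordinate neighborhood.

1. The function $F(\cdot,0)$ has a nondegenerate local minimizer $\bar z=(\bar\vartheta,\bar A',\bar B')$.
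2. On the unit sphere of $\mathbb R^q$, the function
$$H(\beta):=\sqrt{2+2\|\bar B'^{\mathsf T}\beta\|^2}\ \langle\nabla_\nu F(\bar z,0),\beta\rangle$$
has a nondegenerate local minimizer $\bar\beta$ with $H_0:=H(\bar\beta)>0$.

These conditions are open in $S$. Condition 2 implies that $\bar U:=S\,\mathcal U(\bar z,0)$ is not stationary.

Fix a unit vector $e\in\mathbb R^q$. Since $q\le p$, we can choose $B^\circ\in\mathbb R^{q\times(p-1)}$ with $B^\circ B^{\circ\mathsf T}=3(I-ee^{\mathsf T})$. If $\beta$ makes an angle $\alpha$ with $e$, then
$$(1+\|B^{\circ\mathsf T}\beta\|^2)\langle e,\beta\rangle^2=1+2\sin^2\alpha-3\sin^4\alpha.\tag{4.4}$$
This has a nondegenerate local minimum at $e$. For $q=1$, the sphere is discrete and this is automatic.

Put $z^\circ:=(0,0,B^\circ)$. Choose $S_0$ so that $S_0\,\mathcal U(z^\circ,0)$ is the given minimizer of $f$. For $S=S_0$, the function $F$ has a positive definite Hessian $\mathsf H$ at $(z^\circ,0)$. Since $\mathrm O(N)$ acts transitively, there is a smooth curve $S_\tau$ with
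$$S_\tau\,\mathcal U(z^\circ,0)=S_0\,\mathcal U\big((z^\circ,0)+\tau\mathsf H^{-1}(0,e)\big).$$
For $S=S_\tau$, we get $\nabla F(z^\circ,0)=\tau(0,e)+O(\tau^2)$. Hence condition 1 holds with $\bar z=z^\circ+O(\tau^2)$, and $\nabla_\nu F(\bar z,0)=\tau e+O(\tau^2)$. By (4.4), condition 2 holds for small $\tau>0$.

*Step 3: a valley leading to infinity.* Fix $S$ satisfying both conditions, and subtract a constant so that $f(\bar U)=0$. Write $g:=f_S(V)$, $G:=\nabla f_S(V)$, $s:=\|V\|$ and $\beta:=b/\|b\|$. Choose $\alpha_0>0$ small and then $b_0$ large, and consider the closed region
$$\mathcal R:=\{V(z,b)\mid\|z-\bar z\|\le\alpha_0,\ \|\beta-\bar\beta\|\le\alpha_0,\ \|b\|\ge b_0\}.$$
Its boundary consists of the *base*, where $\|b\|=b_0$, and the *side*, where one of the other inequalities is tight. Its *axis* is the ray $z=\bar z$, $\beta=\bar\beta$.

On $\mathcal R$, we have $s\asymp\|b\|$. Taylor expansion in $\nu$, together with (4.3), gives
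$$sg=sF(z,0)+H(\beta)+O(\|z-\bar z\|+s^{-1})\ \ge\ cs\|z-\bar z\|^2+H(\beta)-C/s.$$
In particular, $sg\to H_0$ along the axis. Moreover, there are $\varsigma,g_0>0$ such that
$$g\ge c\|z-\bar z\|^2+\frac{H_0}{2s}\ \text{ on }\mathcal R,\qquad sg\ge H_0+\varsigma\ \text{ on the side},\qquad g\ge g_0\ \text{ on the base}.\tag{4.5}$$
Thus, if $g\to0$ along a sequence in $\mathcal R$, then $\Phi_S^{-1}(V)\to\bar U$.

Differentiating with respect to a dilation of $b$ gives
$$\langle G,V-V(z,0)\rangle=-\langle\nabla_\nu F,\nu\rangle=F(z,0)-g+O(s^{-2}).$$
The middle expression is at most $-c/s$, because $H_0>0$. Also, $\partial_zV=O(s)$ gives $\|\nabla_zF\|\le Cs\|G\|$, and hence $\|z-\bar z\|\le C(s\|G\|+s^{-1})$. Since $F(z,0)=O(\|z-\bar z\|^2)$, we conclude that on $\mathcal R$,
$$\|G\|\ge c/s^2,\qquad|g+\langle G,V\rangle|\le C\big(s^2\|G\|^2+s^{-2}\big).\tag{4.6}$$

*Step 4: proof of (a).* Minimize $g$ over $\mathcal R\cap\{s\le\varrho\}$. The axis supplies the value $(H_0+o(1))/\varrho$. By (4.5), for large $\varrho$ the minimizer avoids both the side and the base. It is therefore a local minimizer over the ball.

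Next, minimize $g+\lambda s^2/2$ over $\mathcal R$. The axis supplies the value $\frac32(H_0+o(1))^{2/3}\lambda^{1/3}$. The values on the side are at least $\frac32(H_0+\varsigma)^{2/3}\lambda^{1/3}$, and those on the base are at least $g_0$. So the minimizer is interior for small $\lambda$. In both cases $g\to0$, which proves (a).

*Step 5: proof of (b).* We use $\mathcal E:=(s+\Gamma)g$ with a large constant $\Gamma$. This is an analogue at infinity of the control functions in [11].

Suppose that $V\in\mathcal R$ and $\mathcal E<H_0+\varsigma$. Use the superscript $+$ for values at $V-\eta G$, where $\eta\in[0,1/L]$ is arbitrary. We claim that $\mathcal E^+\le\mathcal E$.

Put $a:=-\langle G,V\rangle/s$. By (2.4), $\nabla^2f_S(V')V$ is bounded for $V'$ on the step. Splitting $G$ into components parallel and orthogonal to $V$, we obtain
$$\nabla^2f_S(V')[G,G]\le L(\|G\|^2-a^2)+C\|G\|^2/s.$$
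Taylor's formula and the identity $(s^+)^2=s^2+2\eta as+\eta^2\|G\|^2$ now give two pairs of estimates:
$$g^+-g\le-\tfrac\eta2\|G\|^2,\qquad|s^+-s|\le\eta\|G\|,\tag{4.7}$$
$$g^+-g\le-\eta a^2+C\eta\|G\|^2/s,\qquad s^+-s\le\eta a+\eta^2\|G\|^2/(2s).\tag{4.8}$$
Since $G$ is bounded, for large $\Gamma$ we have
$$\mathcal E^+-\mathcal E\le s(g^+-g)+(s^+-s)g-\tfrac14\Gamma\eta\|G\|^2.$$

If $\|G\|\ge2g/s$, the first two terms have a nonpositive sum by (4.7). Otherwise, $\|G\|\le C/s^2$. Then (4.6) gives $|g-sa|\le C/s^2\le C\|G\|$, and (4.8) bounds the first two terms by
$$\eta a(g-sa)+C\eta\|G\|^2\le C\eta\|G\|^2.$$
The constants do not depend on $\Gamma$, so the claim holds for large $\Gamma$.

Let $\mathcal T:=\{V\in\mathcal R\mid\mathcal E<H_0+\varsigma,\ g<g_0\}$. By (4.5), $\mathcal T$ misses the boundary of $\mathcal R$, so it is open. It contains the far part of the axis. Along the whole segment of a step from $\mathcal T$, neither $\mathcal E$ nor $g$ exceeds its initial value. The segment therefore cannot reach the side or the base, and $\mathcal T$ is invariant.

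On $\mathcal T$, we have $g\asymp1/s$. For $V_0\in\mathcal T$, (4.6) and (4.7) give $g_n-g_{n+1}\ge c\eta g_n^4$. Thus $g_n=O(n^{-1/3})$, and $\Phi_S^{-1}(V_n)\to\bar U$. By (4.7), $G_n\to0$, and the Cauchy–Schwarz inequality gives
$$\sum_{m=n}^{2n-1}\eta\|G_m\|\le\sqrt{2n\eta g_n}=O(n^{1/3}).$$
Summing over dyadic blocks yields $s_n=O(n^{1/3})$. The matching lower bounds follow from $g_n\asymp1/s_n$. ∎

**Remark 4.6** (Consequences for algorithms).

(a) The iteration in Theorem 4.5(b) satisfies the Armijo condition, and eventually passes any stopping test $\|\nabla f_S\|<\epsilon$. Its limit is nevertheless not stationary. This happens already for the toy cost $\frac12\|U-U^\star\|^2$ of [10].

(b) Let $N\ge2p+1$, and let $f$ be analytic and Morse. For almost every center point and all small $\lambda>0$, Theorem 4.4(b) and Fact 2.2(b) apply to gradient descent with weight decay $\lambda$. From almost every initial point, it converges to within $O(\lambda)$ of a local minimizer of $f$.

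## 5. Conclusion

A single regularized Cayley parametrization captures Problem 1.1, to arbitrary second-order accuracy, exactly when $p\le N-2$. For Morse costs and a random center point, the naive parametrization is almost surely free of spurious minimizers at infinity exactly when $N\ge2p+1$.

Two questions remain open. First, the exponent in Theorem 3.3(c) is not optimized, and the resulting worst-case bound is much weaker than those available when the chart may move [5]. Second, Theorem 4.4 describes the landscape of $f_S$ and covers arbitrarily small weight decay. It does not show that gradient descent with no weight decay almost surely avoids infinity. Saddle-avoidance results such as [7, 12] do not address that question.

## Appendix A. Derivative bounds

We complete the proof of Theorem 3.3(a). By polarization, it suffices to bound derivatives along lines $V+\tau\Delta$ with $\|\Delta\|=1$.

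By (2.3), the first three derivatives of $U$ and $W$ along such a line have norm at most $C$. Those of $f_S$ are therefore at most $C\sqrt p$.

Next, extend $(1-\chi)\psi_\varepsilon$ from $(0,4]$ to a smooth function $\psi$ supported in $[0,5]$, whose derivatives up to order five are bounded by $C$. Fourier inversion gives
$$\psi(W)=\int\hat\psi(x)e^{ixW}\,dx,\qquad\int(1+|x|)^3|\hat\psi(x)|\,dx\le C.$$
By Duhamel's formula, the first three derivatives of $e^{ixW}$ along the line have spectral norm at most $C(1+|x|)^3$. Hence the derivatives of $r_1$ are at most $Cp$.

For $r_0$, allow $\tau$ to be complex with $|\tau|\le1/6$. We have $Y(V+\tau\Delta)=(I+\tau R\Delta)^{-1}Y(V)$, and so
$$W(\tau)=Y^{\mathsf T}X(\tau)Y,\qquad\|X(\tau)-I\|_2\le(6/5)^2-1<1/2.$$
Every eigenvalue $w$ of $W(\tau)$ lies in its numerical range. Thus $0<|w|\le6$ and $|\arg w|\le\pi/6$.

On this sector, $\psi_\varepsilon$ is holomorphic and $|\operatorname{Im}\psi_\varepsilon|\le\sqrt6+p\pi/6$. So $\operatorname{tr}\psi_\varepsilon(W(\tau))$ is holomorphic on the disc, with imaginary part bounded by $Cp^2$. The Borel–Carathéodory inequality bounds its first three derivatives at $0$ by $Cp^2$. ∎
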